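\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eop}{\hfill$\square$\par\medskip}
\newcommand{\state}[1]{\par\smallskip\noindent{\bf #1.}\enspace}
\newenvironment{result}[2]
 {\par\medskip\noindent{\bf #1} (#2){\bf .}\enspace\slshape}{\par\medskip}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\bf Primal-Dual Stability from Continuation of Solutions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
Benko and Rockafellar showed that, under a variational convexity assumption, a coderivative condition makes a local minimizer and its multiplier depend on parameters in a single-valued Lipschitz continuous way. It is shown here that single-valuedness requires neither the convexity nor any rate of dependence. In every continuously prox-regular problem in finite dimensions, an isolated primal-dual pair at a local minimizer extends to a unique, continuous, optimal branch if and only if nearby pairs can be continued, however briefly, along almost every parameter ray. For semialgebraic problems, inner semicontinuity alone then gives H\"older stability.

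This also leads to an exact criterion for Lipschitz stability at local minimizers which assumes neither variational convexity nor isolatedness. In composite optimization it is the coderivative condition of Benko and Rockafellar, imposed with the Lagrangian Hessian scaled by every factor between $1/2$ and $1$.
\end{abstract}

\section{Introduction}

When the data in an optimization problem move, a solution that is being tracked can cause trouble in two ways. It can split into several solutions, or it can disappear. How are the two related?

The question already arises for the equation $\nabla f_0(x)=v$ with a tilt parameter $v$. For $f_0(x)=x_1^3-3x_1x_2^2$, the solution $x=0$ at $v=0$ splits in two as $v$ moves, yet every solution can be followed along every line of parameters. The origin is a saddle point of this function. We will see that the same thing cannot happen at an isolated stationary point which is a local minimizer, however degenerate. There, solutions can split only if some nearby solution cannot be followed.

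We work in the format of \cite{BR}. A closed proper function $\phi$ on $\R^n\times\R^m$, with $m=0$ allowed, gives the problems
$$
 \cP(v,u):\qquad \text{minimize } \phi(x,u)-v\cdot x \text{ over } x\in\R^n,
$$
among which $\bar\cP=\cP(0,0)$ is the one of interest. Stationary points and their multipliers are recorded, through limiting subgradients \cite{VA}, by
\begin{equation}\label{M}
 \bar M(v,u)=\{(x,y)\mid (v,y)\in\partial\phi(x,u)\}.
\end{equation}
We fix $(\bar x,\bar y)\in\bar M(0,0)$ and call $(0,0,\bar x,\bar y)$ the reference point of $\gph\bar M$. Our only standing assumption is that
\begin{equation}\label{standing}
 \phi \text{ is continuously prox-regular at } (\bar x,0) \text{ for } (0,\bar y),
\end{equation}
that is, prox-regular and subdifferentially continuous there \cite[13.27, 13.28]{VA}.

\begin{result}{Definition 1.1}{stability of a primal-dual pair}
The pair $(\bar x,\bar y)$ is continuously stable if it has an open neighborhood $\cX\times\cY$ such that $(v,u)\mapsto\bar M(v,u)\cap[\cX\times\cY]$ is single-valued and continuous around $(0,0)$, its $x$ component being the unique minimizer over $\cX$ in $\cP(v,u)$. The pair is fully stable if this mapping is also Lipschitz continuous around $(0,0)$.
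\end{result}

Under the assumptions of \cite{BR}, the second property is the primal-dual full stability introduced there; see \cite[Corollary 1.6]{BR}. The main result of that paper relies on the {\it variational sufficient condition}. This asks that, for some $e>0$, the function $\phi(x,u)+\frac e2|u|^2$ have a local convex minorant with the same subgradient graph near $(\bar x,0;0,\bar y)$ and the same values along that graph.

\begin{result}{Theorem 1.2}{stability under variational sufficiency \cite[Theorem 3.5]{BR}}
Assume the basic constraint qualification, by which $(0,y)\in\partial^\infty\phi(\bar x,0)$ only for $y=0$, and assume \eqref{standing} for every multiplier at $\bar x$. If the variational sufficient condition holds, then $(\bar x,\bar y)$ is fully stable exactly when
\begin{equation}\label{cod}
 (0,y')\in D^*[\partial\phi](\bar x,0\,|\,0,\bar y)(x',0)\quad\Longrightarrow\quad (x',y')=(0,0).
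\end{equation}
\end{result}

By the Mordukhovich criterion \cite[9.40]{VA}, \eqref{cod} is the Aubin property of $\bar M$ at the reference point. Variational sufficiency supplies the monotonicity that turns this property into single-valuedness.

Other routes from the Aubin property to single-valuedness depend on the structure of the problem. Dontchev and Rockafellar \cite{DR96} treated polyhedral constraints, and for affine data they needed only inner semicontinuity. Klatte and Kummer \cite{KK} gave conditions for cone constraints. Second-order cone and semidefinite programs were settled in \cite{SOCP,SDP}, and $C^2$-cone reducible sets by Ma and Sun \cite{MS}. Gfrerer and Outrata \cite{GO} handled general composite problems under an additional second-order condition. Drusvyatskiy, Mordukhovich and Nghia \cite[Conjecture 4.7]{DMN} conjectured, for $m=0$, that local optimality is all that has to be added to the Aubin property. Ouyang and Milzarek \cite{OM} recently proved this for functions definable in an o-minimal structure. In the opposite direction, full stability implies strong variational sufficiency in the setting of Theorem 1.2 \cite{BR2}.

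All of these results concern Lipschitz behavior. Our main theorem replaces the Aubin property by a condition that involves no rate and no uniformity.

\begin{result}{Definition 1.3}{continuation property}
The mapping $\bar M$ has the continuation property if the following holds for every $(p_0,z_0)\in\gph\bar M$ near the reference point. For almost every unit vector $w\in\R^{n+m}$, there are $\tau>0$ and a continuous path $z(t)\in\bar M(p_0+tw)$, $0\le t\le\tau$, with $z(0)=z_0$.
\end{result}

The path need not be unique, and $\tau$ may depend in any way on $(p_0,z_0)$ and $w$.

\begin{result}{Theorem 1.4}{stability from continuation}
The pair $(\bar x,\bar y)$ is continuously stable if and only if

{\rm (a)} $\bar x$ is a local minimizer in $\bar\cP$,

{\rm (b)} $(\bar x,\bar y)$ is an isolated point of $\bar M(0,0)$, and

{\rm (c)} $\bar M$ has the continuation property.
\end{result}

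Optimality and local uniqueness are thus assumed in the single problem $\bar\cP$ and obtained in all nearby problems. The theorem covers cases where both variational sufficiency and \eqref{cod} fail (Example 4.2). Its closest classical relative is Ball's theorem \cite{Ball}, by which a $C^1$ function on a convex domain is strictly convex if it has a local minimum and a locally one-to-one gradient; see also Guerra and Tione \cite{GT}. In Theorem 1.4, injectivity is part of the conclusion.

Call $\bar M$ {\it locally inner semicontinuous\/} if $\dist(z_0,\bar M(p))\to0$ as $p\to p_0$, for every $(p_0,z_0)\in\gph\bar M$ near the reference point. For definable problems this can replace both (b) and (c). At local minimizers, it thereby takes over the role that the Aubin property has in \cite{OM}.

\begin{result}{Corollary 1.5}{stability from inner semicontinuity}
Let $\phi$ be definable in an o-minimal structure. Then $(\bar x,\bar y)$ is continuously stable if and only if $\bar x$ is a local minimizer in $\bar\cP$ and $\bar M$ is locally inner semicontinuous. When $\phi$ is semialgebraic, the resulting localization is H\"older continuous.
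\end{result}

Theorem 1.4 also allows variational sufficiency to be removed from Theorem 1.2. Call a symmetric $n\times n$ matrix $R$ {\it admissible\/} if, for each $\sigma>0$,
\begin{equation}\label{star}
 \phi(\bar x,0)\ge\phi(x,0)+v\cdot(\bar x-x)-\tfrac12(x-\bar x)\cdot(R+\sigma I)(x-\bar x)
\end{equation}
for all $(v,0,x,y)\in\gph\bar M$ near enough to the reference point. Prox-regularity makes $\rho I$ admissible for all large $\rho$.

\begin{result}{Theorem 1.6}{coderivative criterion without variational sufficiency}
Let $\bar x$ be a local minimizer in $\bar\cP$ and let $R$ be admissible. Then $(\bar x,\bar y)$ is fully stable if
\begin{equation}\label{codR}
 (-tRx',y')\in D^*[\partial\phi](\bar x,0\,|\,0,\bar y)(x',0),\ \ 0\le t\le\tfrac12
 \quad\Longrightarrow\quad (x',y')=(0,0).
\end{equation}
When $R$ is positive-semidefinite, this condition is also necessary. In particular, \eqref{cod} alone gives full stability if $\rho I$ is admissible for some $\rho\ge0$ with $\rho\kappa<2$, where $\kappa$ is the Aubin modulus of $\bar M$ at the reference point.
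\end{result}

Variational sufficiency makes $\bar x$ a local minimizer and $R=0$ admissible, by the subgradient inequality for the convex minorant. Theorem 1.2 is therefore contained in the case $R=0$. The positive-definiteness criteria of \cite{PR,LPR} examine all coderivative pairs with $v'\cdot x'\le0$, whereas \eqref{codR} examines only a segment of vectors $v'$ for each $x'$. We do not know whether that segment can always be shrunk to $t=0$. This would settle the conjecture in \cite{DMN}, which is not done here.

Theorem 1.4 is proved in Section 2, and Corollary 1.5 and Theorem 1.6 in Section 3. Section 4 specializes to composite problems and tests the hypotheses on examples.

\section{Single-valued localizations from continuation along rays}

Stability arguments usually follow the smallest stationary value in $\cP(v,u)$. We follow the largest instead, and show that continuation forces it to be a minimum value too.

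On replacing $\phi$ by $\phi(\bar x+x,u)-\bar y\cdot u-\phi(\bar x,0)$, we may suppose in this section and the next that $\bar x=0$, $\bar y=0$ and $\phi(0,0)=0$. Put $N=n+m$ and write
$$
 p=(v,u),\qquad z=(x,y),\qquad \zeta=(p,z),\qquad \ell(\zeta)=\phi(x,u)-v\cdot x.
$$
Subscripts on $\zeta$ pass to its components. Let
$$
 \Gamma=\{\zeta\in\gph\bar M\mid |p|\le\epsilon,\ |z|\le\epsilon\}.
$$
By \eqref{standing} there is $r>0$ such that, for all small enough $\epsilon>0$,
\begin{equation}\label{prox}
 \phi(x_1,u_1)\ge\phi(x,u)+v\cdot(x_1-x)+y\cdot(u_1-u)-\tfrac r2\big(|x_1-x|^2+|u_1-u|^2\big)
\end{equation}
whenever $\zeta\in\Gamma$, $|x_1|\le\epsilon$ and $|u_1|\le\epsilon$. Together with lower semicontinuity, this shows that $\phi(x_k,u_k)\to\phi(x,u)<\infty$ when points $\zeta_k\in\Gamma$ converge to $\zeta$. Hence $\Gamma$ is compact and $\ell$ is continuous on it. Applying \eqref{prox} in both directions to $\zeta,\zeta_1\in\Gamma$ gives
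\begin{gather}
 (v_1-v)\cdot(x_1-x)+(y_1-y)\cdot(u_1-u)\ge-r\big(|x_1-x|^2+|u_1-u|^2\big),\label{hypo}\\
 \big|\ell(\zeta_1)-\ell(\zeta)+x\cdot(v_1-v)-y\cdot(u_1-u)\big|\le\tfrac{r+1}2|\zeta_1-\zeta|^2.\label{taylor}
\end{gather}
Fix $\lambda=1/(2r)$. By \eqref{hypo}, the Minty mapping $\zeta\mapsto(x+\lambda v,u+\lambda y)\in\R^N$ is one-to-one on $\Gamma$ and has a Lipschitz continuous inverse. In particular, the Hausdorff measure $\cH^N(\Gamma)$ is finite.

Estimate \eqref{taylor} suggests that $\ell$ has slope $(-x,y)$ with respect to $p$. Along a path that is merely continuous, though, the error term could dominate. The first lemma rules this out on almost every ray.

\begin{result}{Lemma 2.1}{slopes of stationary values}
Let $\zeta_0\in\Gamma$ have $|p_0|<\epsilon$ and $|z_0|<\epsilon$. For almost every unit vector $w=(v',u')$, every continuous path $z(t)\in\bar M(p_0+tw)$ with $z(0)=z_0$ satisfies
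\begin{equation}\label{slope}
 \ell(p_0+tw,z(t))=\ell(\zeta_0)+t\,(y_0\cdot u'-x_0\cdot v')+o(t)\quad\text{as } t\searrow0.
\end{equation}
\end{result}

\state{Proof} On $A_k=\{\zeta\in\Gamma\mid|p-p_0|\ge1/k\}$, the mapping $\theta(\zeta)=(p-p_0)/|p-p_0|$ is Lipschitz continuous, say with constant $L_k$. Eilenberg's coarea inequality \cite[2.10.25]{Fed} states that
$$
 \int^*_{S^{N-1}}\cH^1\big(A_k\cap\theta^{-1}(w)\big)\,d\cH^{N-1}(w)\le c_N\,L_k^{N-1}\,\cH^N(A_k).
$$
The right side is finite. So for almost every $w$, all the sets $A_k\cap\theta^{-1}(w)$ have finite $\cH^1$ measure.

Fix such a $w$ and a path $\zeta(t)=(p_0+tw,z(t))$, shortened so as to lie in $\Gamma$. The path is one-to-one, so its length over $[s,t]$ equals the $\cH^1$ measure of its image, and this is finite when $s>0$. Sum \eqref{taylor} over a partition of $[s,t]$. The total error is at most $\frac{r+1}2$ times the length times the largest increment of $\zeta$, and it tends to zero with the mesh. Therefore
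$$
 \ell(\zeta(t))-\ell(\zeta(s))=\int_s^t\big[y(\tau)\cdot u'-x(\tau)\cdot v'\big]\,d\tau .
$$
Letting $s\searrow0$ and using the continuity of the integrand, we get \eqref{slope}. \eop

For the next three results, assume (a), (b) and (c) of Theorem 1.4. Decrease $\epsilon$ so that $\phi(x,0)\ge0$ for $|x|\le\epsilon$, the origin is the only point of $\Gamma$ with $p=0$, and continuation is available from every point of $\Gamma$. By compactness,
\begin{equation}\label{proper}
 z\to0\quad\text{as } p\to0 \text{ with } (p,z)\in\Gamma .
\end{equation}
Choose $\eta\in(0,\epsilon/2)$ so that $|z|<\epsilon$ on the compact set
$$
 K=\{\zeta\in\Gamma\mid|v|\le\eta,\ |u|\le\eta\},
$$
and let $K_u$ be the part of $K$ with a given $u$. A continuation from a point of $K$ with $|v|<\eta$ and $|u|<\eta$ stays in $K$ for small $t$.

\begin{result}{Lemma 2.2}{solvability}
For every $p$ with $|p|<\eta/2$, there exists $z$ with $(p,z)\in K$.
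\end{result}

\state{Proof} The set $D$ of parameters occurring in $K$ is compact and contains $0$. If $p\notin D$, let $p_0$ be a point of $D$ nearest to $p$. Then $|p_0|\le2|p|<\eta$. Continuation from a point of $K$ over $p_0$, in a direction making an acute angle with $p-p_0$, produces points of $D$ still nearer to $p$. This is a contradiction. \eop

We next need a first-order condition on the slices $K_u$. The directions with $u'=0$ may all be exceptional in Lemma 2.1, so we pass to the full parameter space by an exact penalty.

\begin{result}{Lemma 2.3}{Fermat rule for the largest stationary value}
Let $\zeta_0\in K$ have $|v_0|<\eta$ and $|u_0|<\eta$, and let $q$ be $C^1$ around $v_0$. If
\begin{equation}\label{max}
 \ell(\zeta)+q(v)\le\ell(\zeta_0)+q(v_0)
\end{equation}
for all $\zeta\in K_{u_0}$ with $v$ near $v_0$, then $x_0=\nabla q(v_0)$.
\end{result}

\state{Proof} Subtract $|v-v_0|^2$ from $q$. Then, for a small $\delta\in(0,\eta-|v_0|)$, inequality \eqref{max} holds on $K_{u_0}$ when $|v-v_0|\le\delta$ and is strict when $|v-v_0|=\delta$. By compactness there is $\delta'\in(0,\eta-|u_0|)$ such that it is strict at all $\zeta\in K$ with $|v-v_0|=\delta$ and $|u-u_0|\le\delta'$. Consider
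$$
 \Phi(\zeta)=\ell(\zeta)+q(v)-k|u-u_0|\quad\text{on}\quad
 K'=\{\zeta\in K\mid|v-v_0|\le\delta,\ |u-u_0|\le\delta'\},
$$
with $k>\epsilon$ so large that $\Phi(\zeta)<\Phi(\zeta_0)$ when $|u-u_0|=\delta'$.

A maximizer $\zeta_1$ of $\Phi$ on $K'$ has $|v_1-v_0|<\delta$ and $|u_1-u_0|<\delta'$, so continuations from it stay in $K'$ for small $t$. If $u_1\ne u_0$, Lemma 2.1 gives
$$
 \big(\nabla q(v_1)-x_1\big)\cdot v'+\Big(y_1-k\frac{u_1-u_0}{|u_1-u_0|}\Big)\cdot u'\le0
$$
for almost all unit vectors $(v',u')$, hence for all. Then $|y_1|=k>\epsilon$, which is impossible. Thus $u_1=u_0$, and by \eqref{max} the point $\zeta_0$ also maximizes $\Phi$ on $K'$. Lemma 2.1 at $\zeta_0$ now gives
$$
 \big(\nabla q(v_0)-x_0\big)\cdot v'+y_0\cdot u'-k|u'|\le0
$$
for almost all unit vectors, hence for all. Take $u'=0$. \eop

Local optimality enters only through the following bound. It says that no stationary point of $\cP(v,0)$ in our localization has a higher objective value than $\bar x$ has in that problem.

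\begin{result}{Proposition 2.4}{ceiling on stationary values}
Every $\zeta\in K_0$ with $|v|<\eta$ has $\ell(\zeta)\le0$.
\end{result}

\state{Proof} Suppose $\zeta_*\in K_0$ has $|v_*|<\eta$ and $\ell(\zeta_*)>0$. Then $v_*\ne0$. Let $\chi(t)=\alpha/(\eta-t)$, with $\alpha>0$ so small that
$$
 2\mu_0:=\ell(\zeta_*)/|v_*|-\chi(|v_*|)>0 .
$$
For $0<\delta<\mu_0|v_*|$, consider the problem
$$
 \text{maximize }\ \frac{\ell(\zeta)-\delta}{|v|}-\chi(|v|)\ \text{ over }\ \zeta\in K_0,\ \ 0<|v|<\eta .
$$
The objective tends to $-\infty$ as $|v|\to\eta$. It does so also as $|v|\to0$, because $\ell(\zeta)\to0$ by \eqref{proper}. The maximum $\mu$ is therefore attained at some $\zeta_\delta$, and $\mu\ge\mu_0$ by comparison with $\zeta_*$.

Put $t=|v_\delta|$ and $q(v)=-|v|\,(\mu+\chi(|v|))$. Then $\ell(\zeta)+q(v)\le\delta$ on the feasible set, with equality at $\zeta_\delta$. Lemma 2.3 yields
$$
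 x_\delta=-\big(\mu+\chi(t)+t\chi'(t)\big)\,v_\delta/t .
$$
It follows that $|x_\delta|\ge\mu_0$ and
$$
 0\le\phi(x_\delta,0)=\ell(\zeta_\delta)+v_\delta\cdot x_\delta=\delta-t^2\chi'(t)\le\delta-\alpha t^2/\eta^2 .
$$
Thus $v_\delta\to0$ as $\delta\searrow0$, while $|x_\delta|\ge\mu_0$. This contradicts \eqref{proper}. \eop

\state{Proof of Theorem 1.4} Continuous stability gives (a) and (b) directly, and it gives (c) by restricting the localization to rays. Conversely, assume (a), (b) and (c). For $a\in\R^n$ define
$$
 \Phi_a(\zeta)=\ell(\zeta)+a\cdot v-\tfrac\lambda2|v|^2 .
$$
By Proposition 2.4, $\Phi_0\le-\lambda\eta^2/8$ at the points of $K_0$ with $|v|=\eta/2$. By compactness and \eqref{proper}, there is $\beta\in(0,\eta/2)$ such that, for $|a|\le2\beta$ and $|u|\le\beta$, we have on $K_u$
$$
 \Phi_a<-\lambda\eta^2/16\ \text{ where } |v|=\eta/2,\qquad \Phi_a>-\lambda\eta^2/16\ \text{ where } v=0 .
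$$
Points of the second kind exist by Lemma 2.2. Hence the maximum of $\Phi_a$ over $K_u\cap\{|v|\le\eta/2\}$ is attained at some $\hat\zeta$ with $|\hat v|<\eta/2$. Lemma 2.3 gives $\hat x=a-\lambda\hat v$, and therefore $\Phi_a(\hat\zeta)=\phi(\hat x,u)+\frac\lambda2|\hat v|^2$. From \eqref{prox} at $\hat\zeta$ we obtain, for $|\xi|\le\beta$,
\begin{equation}\label{env}
 \phi(\xi,u)+\frac1{2\lambda}|\xi-a|^2
 \ \ge\ \Phi_a(\hat\zeta)+\Big(\frac1{2\lambda}-\frac r2\Big)|\xi-\hat x|^2
 \ \ge\ \Phi_a(\hat\zeta).
\end{equation}

Choose a positive $\gamma<\min\{\beta,\beta/\lambda\}$ such that every $\zeta\in K$ with $|p|<\gamma$ has $|z|<\beta$. Take any such $\zeta$ and any $\xi$ with $|\xi|\le\beta$, and apply \eqref{env} with $a=\xi+\lambda v$:
$$
 \phi(\xi,u)+\tfrac\lambda2|v|^2\ \ge\ \Phi_a(\hat\zeta)\ \ge\ \Phi_a(\zeta)
 =\ell(\zeta)+v\cdot\xi+\tfrac\lambda2|v|^2 .
$$
Thus $\phi(\xi,u)-v\cdot\xi\ge\phi(x,u)-v\cdot x$. If equality holds, then $\zeta$ is another maximizer of $\Phi_a$, and Lemma 2.3 gives $x=a-\lambda v=\xi$. So $x$ is the unique minimizer in $\cP(v,u)$ over the ball of radius $\beta$.

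In particular, $\ell(\zeta)$ depends only on $p$ for $\zeta\in K$ with $|p|<\gamma$. Let $(p,z_1)$ and $(p,z_2)$ be two such points. In almost every direction both can be continued, and the values of $\ell$ along the two paths agree. By \eqref{slope},
$$
 y_1\cdot u'-x_1\cdot v'=y_2\cdot u'-x_2\cdot v'
$$
for almost every $(v',u')$, so $z_1=z_2$. With Lemma 2.2, this makes $K$ the graph of a single-valued mapping over $\{|p|<\gamma\}$. The mapping is continuous because $K$ is compact. Definition 1.1 is satisfied with $\cX$ and $\cY$ the open balls of radius $\beta$. \eop

\section{Consequences for H\"older and Lipschitz stability}

To apply Theorem 1.4, we need ways of recognizing continuation and isolatedness. Continuation comes from standard lifting arguments.

\begin{result}{Proposition 3.1}{sources of continuation}
The continuation property holds if either

{\rm (a)} $\bar M$ has the Aubin property at the reference point, or

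{\rm (b)} $\bar M$ is locally inner semicontinuous, and its localization to some neighborhood of the reference point has totally disconnected values.
\end{result}

\state{Proof} Let $\zeta_0\in\gph\bar M$ be near the origin, and let $|w|=1$.

(a) Let $\kappa_1$ be an Aubin constant and $\tau>0$ be small. For each $j$, starting from $z_0$, choose $z_i\in\bar M(p_0+i\tau w/j)$ with $|z_i-z_{i-1}|\le\kappa_1\tau/j$ for $i=1,\dots,j$. The piecewise linear interpolants are Lipschitz continuous with constant $\kappa_1$. A subsequence converges uniformly, and its limit is a continuation because $\Gamma$ is closed.

(b) On a relatively open neighborhood $\Gamma'\subset\Gamma$ of the origin in $\gph\bar M$, the projection $\pi(\zeta)=p$ is an open mapping with locally compact, totally disconnected fibers. Hence $\zeta_0$ has an open neighborhood $U$, with compact closure in $\Gamma'$, whose boundary misses $\pi^{-1}(p_0)$. For a short segment $J=[p_0,p_0+\tau w]$, that boundary also misses $\pi^{-1}(J)$. So $U\cap\pi^{-1}(J)$ is compact, and $\pi$ maps it openly into $J$, hence onto $J$.

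Now use Whyburn's theorem \cite[Chapter X, (2.1)]{Why}. For a continuous open surjection between compact metric spaces with totally disconnected fibers, it says that every arc in the range lifts homeomorphically from any prescribed point over its initial point. \eop

\state{Proof of Corollary 1.5} Necessity is clear. For sufficiency, take $\Gamma'$ as above with $\pi$ open on it. The set $\Gamma$ is definable, and it has dimension at most $N$ because of the Minty mapping. By uniform finiteness and the fiber dimension formula \cite[Chapters 3 and 4]{vdD}, there is an integer $B$ such that the fibers of $\pi$ in $\Gamma$ have at most $B$ points over a dense set of parameters.

If a fiber in $\Gamma'$ had $B+1$ points, openness would give at least that many in every nearby fiber. So all fibers in $\Gamma'$ are finite. This gives condition (b) of Theorem 1.4, and Proposition 3.1(b) gives condition (c). Finally, a continuous semialgebraic mapping on a closed ball is H\"older continuous, by the \L ojasiewicz inequality \cite[Section 2.6]{BCR}. \eop

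For Theorem 1.6, we establish isolatedness in a modified problem and then carry it back. For a symmetric matrix $A$, let
$$
 T_A(x,y)=\bar M^{-1}(x,y)+(Ax,0).
$$
This is the inverse of the mapping \eqref{M} for the function $\phi(x,u)+\frac12x\cdot Ax$. Let $\mathcal A$ be the set of symmetric $A$ for which $T_A$ is metrically regular at the origin. The Mordukhovich criterion says that $A\in\mathcal A$ exactly when
\begin{equation}\label{codA}
 (-Ax',y')\in D^*[\partial\phi](0,0\,|\,0,0)(x',0)\quad\Longrightarrow\quad(x',y')=(0,0).
\end{equation}

\begin{result}{Proposition 3.2}{transport of isolatedness}
The set $\mathcal A$ is open. If $0$ is isolated in $T_A^{-1}(0)$ for one matrix $A$ in a connected subset of $\mathcal A$, the same is true for all matrices in that subset.
\end{result}

\state{Proof} Let $T_{A_0}$ have regularity modulus less than $k$. By the Lyusternik--Graves theorem \cite[3F.1]{DR}, adding a linear mapping of norm $\nu<1/k$ leaves the modulus at most $k/(1-k\nu)$. So $T_A$ is metrically regular with constant $2k$ whenever $|A-A_0|<1/(4k)$.

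Let $A$ and $A'$ lie in this ball, with $0$ isolated in $T_A^{-1}(0)$. If $0\in T_{A'}(z)$ and $z$ is small, then
$$
 |z|=\dist\big(z,T_A^{-1}(0)\big)\le2k\dist\big(0,T_A(z)\big)\le2k\,|A-A'|\,|z| .
$$
Since $2k|A-A'|<1$, we get $z=0$. Isolatedness is thus a locally constant property on $\mathcal A$. \eop

The necessity half of Theorem 1.6 rests on a positivity property of the kind found in \cite{PR,LPR}.

\begin{result}{Proposition 3.3}{positivity under full stability}
Let $(\bar x,\bar y)$ be fully stable and $(v',y')\in D^*[\partial\phi](\bar x,0\,|\,0,\bar y)(x',0)$. If $v'\cdot x'\le0$, then $x'=0$. If $v'=0$, then also $y'=0$.
\end{result}

\state{Proof} Let $s(v,u)=(x(v,u),y(v,u))$ be the Lipschitz localization. Permuting coordinates in the normal cone gives
\begin{equation}\label{perm}
 (-x',y')\in D^*\bar M(0,0\,|\,\bar x,\bar y)(-v',0).
\end{equation}
By \cite[9.62]{VA}, $(-x',y')=Q^*(-v',0)$ for some $Q$ in the convex hull of the limiting Jacobians of $s$ at the origin. This proves the second assertion.

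For fixed $u$, the mapping $x(\cdot,u)$ is a continuous selection of subgradients, and hence the gradient, of the convex function $v\mapsto\sup_{\xi\in\cX}\{v\cdot\xi-\phi(\xi,u)\}$. The block $P$ of $Q$ that corresponds to $\nabla_vx$ is therefore symmetric and positive-semidefinite. We have $x'=Pv'$, and $v'\cdot Pv'\le0$ forces $Pv'=0$. \eop

\state{Proof of Theorem 1.6} Assume \eqref{codR}. By \eqref{codA}, the segment from $0$ to $\frac12R$ lies in $\mathcal A$. In particular $\bar M$ has the Aubin property. For small $\sigma>0$, the segment from $\frac12R$ to $A=\frac12R+\sigma I$ lies in $\mathcal A$ too.

We claim that $0$ is isolated in $T_A^{-1}(0)$. If $0\in T_A(x,y)$ with $(x,y)$ small, then $(x,y)\in\bar M(v,0)$ for $v=-Ax$. Local optimality and \eqref{star} give
$$
 0\le\phi(x,0)\le v\cdot x+\tfrac12\,x\cdot(R+\sigma I)x=-\tfrac\sigma2|x|^2 .
$$
So $x=0$ and $(0,y)\in\bar M(0,0)$. For small $t>0$, the Aubin property provides $(x_t,y_t)\in\bar M(0,ty)$ with $|(x_t,y_t)|=O(t)$. By \eqref{hypo},
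$$
 (y_t-y)\cdot ty\ge-r\big(|x_t|^2+t^2|y|^2\big).
$$
Dividing by $t$ and letting $t\searrow0$, we get $y=0$. This proves the claim.

By Proposition 3.2, the origin is also isolated in $T_0^{-1}(0)=\bar M(0,0)$. Proposition 3.1(a) and Theorem 1.4 give continuous stability, and the Aubin property makes the localization Lipschitz continuous.

Conversely, suppose full stability holds and $R$ is positive-semidefinite. For $v'=-tRx'$ as in \eqref{codR}, we have $v'\cdot x'\le0$. Proposition 3.3 gives $x'=0$, hence $v'=0$ and $y'=0$.

For the last assertion, \eqref{perm} and \cite[9.40]{VA} give $|(x',y')|\le\kappa|v'|$. With $v'=-t\rho x'$ and $0\le t\le\frac12$, this reads $|(x',y')|\le\frac12\rho\kappa|x'|$. So \eqref{codR} holds when $\rho\kappa<2$. \eop

\section{Specializing to composite problems and examples}

In generalized nonlinear programming (GNLP), one has
\begin{equation}\label{gnlp}
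 \phi(x,u)=f_0(x)+g(F(x)+u),
\end{equation}
where $f_0$ and $F$ are $C^2$ and $g$ is any closed proper convex function. Assumption \eqref{standing} is then automatic \cite[13.32]{VA}. With $L(x,y)=f_0(x)+y\cdot F(x)$, the pairs in $\bar M(v,u)$ are the solutions of
$$
 \nabla_xL(x,y)=v,\qquad y\in\partial g(F(x)+u).
$$
Theorem 1.4 applies to this system as it stands. Theorem 1.6 takes a form in which no auxiliary matrix has to be chosen.

\begin{result}{Theorem 4.1}{full stability in GNLP at any local minimizer}
For $\phi$ as in \eqref{gnlp}, the pair $(\bar x,\bar y)$ is fully stable if and only if $\bar x$ is a local minimizer in $\bar\cP$ and, for every $\tau\in[\frac12,1]$,
\begin{equation}\label{half}
 \left.\begin{array}{l}
 \tau\,\nabla^2_{xx}L(\bar x,\bar y)x'+\nabla F(\bar x)^*y'=0\\[2pt]
 y'\in D^*[\partial g](F(\bar x)\,|\,\bar y)(\nabla F(\bar x)x')
 \end{array}\right\}\quad\Longrightarrow\quad(x',y')=(0,0).
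\end{equation}
\end{result}

\state{Proof} Put $H=\nabla^2_{xx}L(\bar x,\bar y)$. For $(x,y)\in\bar M(v,0)$ tending to $(\bar x,\bar y)$, the convexity of $g$ gives
$$
 \phi(\bar x,0)-\phi(x,0)\ge L(\bar x,y)-L(x,y)
 =v\cdot(\bar x-x)+\tfrac12(x-\bar x)\cdot H(x-\bar x)+o(|x-\bar x|^2).
$$
So $R=-H$ is admissible. By \cite[Theorem 4.1]{BR}, the relation $(v',y')\in D^*[\partial\phi](\bar x,0\,|\,0,\bar y)(x',0)$ means that $v'=Hx'+\nabla F(\bar x)^*y'$, with $y'$ as in the second line of \eqref{half}. Thus \eqref{codR} is \eqref{half} with $\tau=1-t$, and sufficiency follows from Theorem 1.6.

Suppose now that the pair is fully stable and that $(x',y')$ satisfies the left side of \eqref{half}. The maximal monotonicity of $\partial g$ gives $y'\cdot\nabla F(\bar x)x'\ge0$ \cite[Theorem 2.1]{PR}, so $x'\cdot Hx'\le0$. Proposition 3.3 with $v'=(1-\tau)Hx'$ yields $x'=0$, and then $y'=0$. \eop

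The case $\tau=1$ of \eqref{half} is the criterion in \cite[Theorem 4.2]{BR}. The remaining values of $\tau$ take the place of variational sufficiency. They add no requirement when the values of $D^*[\partial g](F(\bar x)\,|\,\bar y)$ are cones, since $y'$ can then be rescaled.

In all the examples below, the reference point is the origin.

\begin{result}{Example 4.2}{stability outside the scope of Theorem 1.2}
For $\phi(x,u)=x^4+xu$, the only pair in $\bar M(v,u)$ has $x=y=((v-u)/4)^{1/3}$. The origin is continuously stable, but \eqref{cod} fails. Variational sufficiency fails too, because $\phi+\frac e2u^2$ has an indefinite Hessian at the origin for every $e$.

For $\phi(x,u)=|x|+\sqrt{|xu|}$, subgradients at points with $x\ne0$ have $|v|\ge1$, and $\gph\bar M$ is given near the origin by $x=y=0$. So \eqref{standing} holds and the origin is fully stable. The basic constraint qualification fails, since $(1,y)\in\partial\phi(x,0)$ for all $x>0$ and all $y$.
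\end{result}

The last three examples have $m=0$. The first is of the same nature as the branching example in \cite[Section 5]{MS}.

\begin{result}{Example 4.3}{local optimality is needed, even when $\rho\kappa<2$}
Let $e_1,e_2,e_3$ be unit vectors in $\R^2$ with sum zero, and let
$$
 \phi(x)=\tfrac12\big(\max\nolimits_i\,e_i\cdot x\big)^2-\tfrac5{16}|x|^2 .
$$
Then $\rho I$ is admissible for $\rho=5/8$, and $\bar M$ has the Aubin property with constant $8/3$, so $\rho\kappa\le5/3$. Also $\bar M(0)=\{0\}$, but $\bar M(v)$ has two points for every $v\ne0$.
\end{result}

Indeed, the graph is a cycle of six planar sectors of two alternating kinds. Where $e_i$ gives the maximum, $v=(e_ie_i^*-\frac58I)x$ fills the sector with axis $e_i$ and half-angle $\arctan(5/\sqrt3)$. On the ray through $-e_j$, we have $x=-\frac83(e_j\cdot v)e_j$, and $v$ fills the sector with axis $e_j$ and half-angle $\arctan(2/\sqrt3)$. Neighbors in the cycle have $i\ne j$, and the two half-angles add up to $2\pi/3$. The sectors therefore wind twice around the origin without folding, and every segment lifts with speed at most $8/3$.

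\begin{result}{Example 4.4}{prox-regularity is needed}
Let $\phi$ on $\R^2$ be $\frac12|x|^2$ plus the indicator of $\{x_1x_2=0\}$. Then $\bar M(v)=\{(v_1,0),(0,v_2)\}$. Conditions {\rm (a)}, {\rm (b)} and {\rm (c)} of Theorem 1.4 hold, but there is no single-valued localization.
\end{result}

Since exceptional directions are allowed in Definition 1.3, one might hope to allow a thin set of exceptional starting parameters as well. This fails for sets of arbitrarily high codimension. The construction uses rotational symmetry, in the spirit of the nonconvex hypersurfaces of Chern and Lashof \cite{CL}.

\begin{result}{Example 4.5}{continuation is needed from every nearby point}
For $s,t\ge0$, define $h(s,t)=h(t,s)$ by
$$
 h(s,t)=\begin{cases}
 \frac3{14}s^2 & \text{if } 0\le t\le\frac27s,\\[2pt]
 \frac12s^2-2st+\frac72t^2 & \text{if } \frac27s\le t\le\frac12s,\\[2pt]
 2st-\frac12(s^2+t^2) & \text{if } \frac12s\le t\le s,
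 \end{cases}
$$
and let $\phi(a,b)=h(|a|,|b|)$ on $\R^k\times\R^k$. Then $\phi$ is $C^{1,1}$, and the origin is its minimizer and its only stationary point. Continuation is possible in every direction from the origin, and from every graph point whose parameter $(v_a,v_b)$ has $v_a\ne0$ and $v_b\ne0$. Yet each such parameter has three stationary points, all of which tend to the origin with the parameter.
\end{result}

The gradients of the three pieces are $(\frac37s,0)$, $(s-2t,7t-2s)$ and $(2t-s,2s-t)$. They agree on the common rays and have nonnegative components. The function $\phi$ is homogeneous of degree two and positive away from the origin, so Euler's identity excludes other stationary points. Each of the three sectors in which $t/s$ lies in $(\frac27,\frac12)$, $(\frac12,2)$ or $(2,\frac72)$ is mapped by $\nabla h$ linearly and bijectively onto the open quadrant. This gives three smooth homogeneous branches off the set $\{v_a=0\}\cup\{v_b=0\}$, which has codimension $k$. Continuation from the origin is obtained by scaling a minimizer of the tilted function.

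\end{document}
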